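# Revenue from Strategic Arms with Changing Rewards, in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic bandit problem of Braverman, Mao, Schneider and Weinberg (COLT 2019), a pulled arm decides how much of its reward to pass to the principal. Their mechanism earns the second-highest mean by holding one auction at the start. They ask whether a mechanism can follow distributions that change over time, given that continual learning invites collusion. We answer affirmatively for arms with private values and means bounded away from zero. Our policy holds auctions in phases, occasionally isolates a random arm, and conceals when it has done so. If the means of the $K$ arms have total variation $V$ and are at least $\mu_0$, then every Nash equilibrium has regret $O(\sqrt{KT(V+K/\mu_0)})$ against the second-highest mean of each round. For fixed $K$ and $\mu_0$, every $\varepsilon$-Nash equilibrium has regret $o(T)$ when $V+1=o(\log(T/\varepsilon))$. With no bound on the variation, every $o(T)$-Nash equilibrium has regret $o(T)$ against the best pair of arms in hindsight.

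## 1. Introduction

We study a principal who repeatedly assigns a task to one of $K$ agents, called arms. The chosen arm privately collects a reward and decides how much of it to hand over. Competition is the principal's main leverage, and the arms would gain by suspending it.

Braverman et al. (2019) show that this danger is real. Algorithms with low adversarial regret admit approximate equilibria in which the principal earns $o(T)$ over $T$ rounds. They also give a mechanism that earns the second-highest mean per round, up to $o(T)$ in total. It auctions almost the whole horizon at the outset, so an arm that is outbid has no chance to retaliate.

That mechanism fails when the distributions change. Its authors list two resulting open problems (Section 1.3 of the arXiv version). The first is to learn the arms' values continually without enabling collusion. The second is to say anything about adversarially generated rewards, where the arms need priors even for equilibrium to be defined.

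There are three obstacles. (i) A principal who reacts to new bids also reacts to retaliatory ones. (ii) The arms are fully patient, so delaying a retaliation does not weaken it. (iii) An arm communicates only when pulled, and it may refuse to pay what it has bid.

**Main contribution.** We propose *Phased Auctions with Concealed Isolation* (PACI). It builds on an idea of Golrezaei, Jaillet and Liang (2019) for reserve pricing. Their seller works in phases and occasionally offers the item to one random buyer at a random price, so that even a losing bid is costly to distort. Their buyers discount the future, which caps the gain from a distortion.

Our arms do not discount, so we give isolation a second job. We hide it behind a coarse public outcome, every value of which can occur whatever the bids. An arm that threatens to punish some outcome must then sometimes carry out the threat in equilibrium, and isolation makes it pay for doing so. This bounds the distortion in each phase by the distortions in later phases.

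Theorem 1 turns this into a revenue guarantee for all equilibria, without knowledge of the arms' prior. It answers the first question under a private-values assumption. It also gives two answers to the second. One covers arbitrary independent reward processes. The other covers every individual reward sequence in the prior's support, provided arms see their own rewards one phase ahead.

Our rate for approximate equilibria is only logarithmically better than linear. We show that this is nearly tight for PACI, but we do not know whether another mechanism does better.

**Related literature.** We discuss strategic arms here and repeated games in Appendix A.

Braverman et al. (2019) combine a second-price auction with a scoring rule and bonus pulls. Our closing stage adapts their bonus pulls. Ben Yahmed et al. (2025) obtain regret $O(\sqrt{T\log T})$ in a truthful equilibrium when an arm cannot pass on more than it receives. We do not impose that restriction. Ben Yahmed et al. (2024) show that side communication lets arms defeat low-regret algorithms. Esmaeili et al. (2023) design algorithms that induce arms to perform well. These works keep the reward distributions fixed, and we know of no earlier guarantee for distributions that change.

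| Mechanism | Means | Benchmark | Holds in | Regret |
|---|---|---|---|---|
| Braverman et al. | constant | second-highest | every $o(T)$-equilibrium | $o(T)$ |
| Ben Yahmed et al. (2025) | constant | second-highest | a truthful equilibrium | $O(\sqrt{T\log T})$ |
| PACI | variation $V$ | second-highest each round | every equilibrium | $O(\sqrt{(V+1)T})$ |
| PACI | $V+1=o(\log\frac T\varepsilon)$ | second-highest each round | every $\varepsilon$-equilibrium | $o(T)$ |
| PACI | any variation | best pair | every $o(T)$-equilibrium | $o(T)$ |

*Table 1. Guarantees for fixed $K$ and $\mu_0$. The rows for PACI use Assumption 1.*

## 2. Preliminaries

**Notation.** Let $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $b_{(2)}$ for the second-largest entry of a vector $b$, and $x^+=\max\{x,0\}$.

**Reward model.** An *environment* is a probability space with a filtration $(\mathcal F_{i,t})_{t\le T}$ for each arm $i$, describing the information that reaches it independently of the play. Let $\mathcal F_{-i}=\bigvee_{j\ne i}\mathcal F_{j,T}$.

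In round $t$, arm $i$ has an $\mathcal F_{i,t}$-measurable reward distribution on $[0,1]$ with mean $\mu_{i,t}\in[\mu_0,1]$, where $\mu_0>0$. Its reward $v_{i,t}$ is generated from this distribution and an independent uniform seed. Thus an arm knows its current distribution but need not know its future ones. The *variation* is
$$V=\mathbb E\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{i,t}|.$$
The arms know the law of the environment. The principal knows $K$, $T$ and $\mu_0$. She uses upper bounds on $V$ and on the equilibrium slack $\varepsilon$ only for tuning.

**Assumption 1 (Private values with window $H$).** For all $i$ and $s\le t\le s+H$,
$$\mathbb E[\mu_{i,t}\mid\mathcal F_{i,s}\vee\mathcal F_{-i}]=\mathbb E[\mu_{i,t}\mid\mathcal F_{i,s}].$$

The assumption holds for every $H$ if the arms follow independent processes of any kind, or if the means are constant. It holds under arbitrary correlation if each arm sees its own means $H$ rounds ahead. The arms may also share signals that are independent of everything else, and use them to coordinate. The assumption does exclude unforeseen shocks common to several arms.

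**Repeated interaction.** In round $t$ the principal may make a public announcement, and then pulls an arm $I_t$. That arm sees $v_{I_t,t}$ and passes any amount $x_t\in[0,1]$ to the principal. The other arms see $I_t$ but not $x_t$. This is the tacit observation model of Braverman et al., with unrestricted payments.

**Arms' behavior.** A strategy chooses payments using the arm's information, observations and private coins. Under a profile $\sigma$, arm $i$ has utility
$$U_i(\sigma)=\mathbb E\sum_t(v_{i,t}-x_t)\mathbb I\{I_t=i\}.$$
Since $I_t$ is chosen before the seed of round $t$ is used, we may replace $v_{i,t}$ by $\mu_{i,t}$ here. The profile is an *$\varepsilon$-equilibrium* if no arm can raise its utility by more than $\varepsilon$ by changing its strategy. We do not require threats to be credible.

## 3. Benchmarks and Principal's Regret

The principal's revenue is $\mathrm{Rev}(\sigma)=\mathbb E\sum_t x_t$. We compare it with what competition could earn.

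**Definition 1 (Regret).** Let $\mu_t=(\mu_{i,t})_{i\in[K]}$. Define
$$\mathrm{Reg}(\sigma)=\mathbb E\sum_t(\mu_t)_{(2)}-\mathrm{Rev}(\sigma),$$
$$\mathrm{Reg}^{\rm pair}(\sigma)=\mathbb E\max_{i\ne j}\sum_t\min\{\mu_{i,t},\mu_{j,t}\}-\mathrm{Rev}(\sigma).$$

The first benchmark holds a truthful second-price auction in every round. The second does so between the two arms that are best in hindsight.

**Remark 1.** For constant means, both are the benchmark of Braverman et al. For $K=2$ they always coincide.

## 4. The PACI Policy

We first state the policy, then explain its design, and finally bound its regret.

**The PACI policy.** The parameters are an integer lease length $B\ge1$ and a rate $\gamma\in(0,1/2]$. Put
$$C=\lceil 2B/\mu_0\rceil,\qquad n=\Big\lfloor\frac{T-KC}{B+2K}\Big\rfloor^+.$$

> **Algorithm 1: Phased Auctions with Concealed Isolation**
>
> For each phase $\ell=1,\dots,n$:
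>
> 1. **Poll.** Pull each arm twice in a row. Its two payments must sum to $\mu_0$. If arm $i$ first pays $\mu_0b$, record the bid $b_{i,\ell}=b\in[0,1]$.
> 2. **Choose.** Secretly choose a winner $k$ and a price $p$ by one of three rules.
>    - *Auction*, with probability $1-2\gamma$. Draw independent $\zeta_j\sim\mathrm U[0,\gamma]$. Let $k$ maximize $b_{k,\ell}+\zeta_k$, and set $p=(\max_{j\ne k}(b_{j,\ell}+\zeta_j)-\zeta_k)^+$.
>    - *Isolation*, with probability $\gamma$. Draw an arm $i$ uniformly and $r\sim\mathrm U[0,1]$. If $b_{i,\ell}\ge r$, set $(k,p)=(i,r)$. Otherwise the next arm in cyclic order wins, with $p=0$.
>    - *Decoy*, with probability $\gamma$. Draw $k$ uniformly and set $p=\mu_0/2$.
> 3. **Conceal.** Draw $z\sim\mathrm{Bernoulli}(p)$ and announce only $y_\ell=(k,z)$.
> 4. **Lease.** Pull arm $k$ for $B$ rounds. It must pay $z$ in each.
>
> An arm *defaults* if its first poll payment exceeds $\mu_0$, or if it does not make a required payment exactly.
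>
> **Closing.** After phase $n$, or immediately after a default, cycle through the arms that have not defaulted until round $T$. No payment is required.

In the auction, $p\le b_{k,\ell}\le1$. Every arm that has not defaulted receives at least $C$ closing pulls.

Let $s_{i,\ell}$ be the round of arm $i$'s first pull in phase $\ell$. Let $m_{i,\ell}$ be the average of $\mu_{i,t}$ over that phase's lease. The *truthful bid* and the *distortion* are
$$w_{i,\ell}=\mathbb E[m_{i,\ell}\mid\mathcal F_{i,s_{i,\ell}}],\qquad a_{i,\ell}=b_{i,\ell}-w_{i,\ell}.$$
Throughout this section, Assumption 1 holds with $H\ge B+2K$.

**Motivation for the design of PACI.** Consider two ordinary second-price auctions, with values $(1,0.9)$ in the first and $(0.1,1)$ in the second. Arm 1 can threaten to bid $1$ in the second unless the first price is zero. Arm 2 then bids zero in the first, and the threat costs nothing because it is never carried out. Rare but *visible* isolation does not break this equilibrium. Under PACI, every outcome sometimes occurs even when arm 2 obeys, so a threat that depends on the outcome has a cost.

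The closing stage makes bids binding. Given a strategy $\sigma_i$, define its *compliant version* $\bar\sigma_i$ as follows. It follows $\sigma_i$ until $\sigma_i$ first prescribes a default. From that round on, it makes all required payments and sets all new bids to zero. It always passes nothing in the closing stage.

**Lemma 1 (Bounding defaults).** For every profile $\sigma$ and arm $i$,
$$U_i(\bar\sigma_i,\sigma_{-i})\ge U_i(\sigma)+B\,\mathbb P_\sigma(i\text{ defaults}).$$
Hence in an $\varepsilon$-equilibrium, a default occurs with probability at most $K\varepsilon/B$.

Let $q(\cdot\mid b)$ be the law of the announcement given the bid vector $b$. An arm with value $m$ expects a lease utility per round of
$$u_i(b;m)=\sum_{z\in\{0,1\}}q(i,z\mid b)(m-z).$$

**Lemma 2 (Properties of one phase).** For all $b,b'\in[0,1]^K$ and $w\in[0,1]$:

1. $u_i(w,b_{-i};w)-u_i(b;w)\ge\frac{\gamma}{2K}(b_i-w)^2$.
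2. Every announcement has probability at least $\pi:=\gamma\mu_0/(2K)$.
3. The total variation distance between $q(\cdot\mid b)$ and $q(\cdot\mid b')$ is at most $\frac2\gamma\|b-b'\|_1$.
4. The expected value of $z$ is at least $b_{(2)}-3\gamma$.

The next lemma takes the place of discounting. Set $\Lambda=17K^3/(\gamma^4\mu_0)$.

**Lemma 3 (Bounding distortions).** If $\sigma$ is an $\varepsilon$-equilibrium, then under the compliant profile $\bar\sigma$,
$$B\sum_{\ell\le n}\sum_{i\in[K]}\big(\mathbb E\,a_{i,\ell}^2\big)^{1/2}\le\Lambda^n\sqrt{\varepsilon T}.$$

In particular, in every exact equilibrium there are almost surely no defaults and all bids are truthful.

**Bounding the regret of PACI.**

**Theorem 1 (Regret of PACI).** Bidding truthfully and making exactly the required payments is an exact equilibrium. Moreover, every $\varepsilon$-equilibrium $\sigma$ satisfies
$$\mathrm{Reg}(\sigma)\le 2VB+\Gamma,\qquad \mathrm{Reg}^{\rm pair}(\sigma)\le\sqrt{\tfrac12BT\ln\tbinom K2}+\Gamma,$$
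where
$$\Gamma=\frac{4KT}{B}+\frac{4KB}{\mu_0}+3\gamma T+2\Lambda^n\sqrt{\varepsilon T}.$$

**Remark 2.** The four terms of $\Gamma$ pay for polling, closing, randomization and residual collusion. Appendix B contains the proofs for this section.

**Corollary 1 (Exact equilibria).** Let $T\ge2$, $\gamma=1/T$ and $B=\lceil\sqrt{KT/(V+K/\mu_0)}\rceil$. Every exact equilibrium has
$$\mathrm{Reg}=O\big(\sqrt{KT(V+K/\mu_0)}\big).$$

**Corollary 2 (Approximate equilibria).** Fix $K$ and $\mu_0$. Let $\varepsilon\ge1$, $\lambda=\ln(T/\varepsilon)\ge2$ and $B=\lceil4T\ln\Lambda/\lambda\rceil$. Every $\varepsilon$-equilibrium satisfies the following.

1. If $\gamma=(V+1)/\lambda\le1/2$, then $\mathrm{Reg}=O(T\gamma\ln(1/\gamma))$. This is $o(T)$ whenever $V+1=o(\lambda)$.
2. If $\gamma=1/\lambda$, then for any variation, $\mathrm{Reg}^{\rm pair}=O(T\sqrt{\ln\lambda/\lambda})$.
3. If $\gamma=1/\lambda$ and $K=2$, then for any variation, $\mathrm{Reg}=O(T\ln\lambda/\lambda)$.

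**PACI against adversarial rewards.** When arms see one phase ahead, their prior has no effect on their equilibrium bids. The guarantee then holds sequence by sequence.

**Corollary 3 (Individual sequences).** Suppose each arm sees its own means $B+2K$ rounds ahead. Take any prior, any exact equilibrium, and any sequence of means with positive prior probability. Conditional on that sequence, the expected revenue is at least
$$\sum_t\min\{\mu_{i_t,t},\mu_{j_t,t}\}-SB-\frac{4KT}{B}-\frac{4KB}{\mu_0}-3\gamma T$$
for every sequence of pairs $i_t\ne j_t$ that switches at most $S$ times.

## 5. Limits of the Guarantees

Our first lower bound applies to every mechanism.

**Theorem 2 (Lower bound for exact equilibria).** Let $K\ge4$, $\mu_0\le1/4$ and $V\ge2$. Let $H$ be a positive integer with $VH\le T$. There is an environment with variation at most $V$, satisfying Assumption 1 with window $H$, in which every exact equilibrium of every mechanism has
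$$\mathrm{Reg}\ge\tfrac1{240}\min\{KT/H,\;VH\}.$$

Suppose $K/\mu_0\le V\le T/(9K)$. Corollary 1 then uses the window $H=B+2K=\Theta(\sqrt{KT/V})$, so its rate $\sqrt{KVT}$ is optimal under its hypothesis. The construction uses correlated arms, and we do not claim optimality for independent ones.

Our second bound shows that the exponential factor in Theorem 1 reflects real collusion.

**Proposition 1 (Lower bound for PACI).** Let $K=2$, $\mu_0\le1/2$ and $0<\varepsilon\le T$. Let all means equal $1/2$, and let the arms share public coins. For every $B$ and $\gamma$, PACI has an $\varepsilon$-equilibrium with $\mathrm{Reg}=\Omega(T/\ln(8T/\varepsilon))$.

Thus part 3 of Corollary 2 is tight for PACI up to the factor $\ln\lambda$. Both results are proved in Appendix C.

# Appendices

Appendix A reviews further related work. Appendices B and C prove the results of Sections 4 and 5.

## A. Extended Literature Review

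A finite horizon does not by itself prevent collusion. Collusion can rest on threats that are never carried out (Benoit and Krishna 1987), on approximate optimization (Radner 1980), or on a small chance of irrationality (Kreps et al. 1982). Proposition 1 is in the spirit of the last two. Skrzypacz and Hopenhayn (2004) show that bidders can collude while observing only who wins.

The principle that full-support noise removes non-credible threats is also known (Bagwell 1995, Sekiguchi 1997). Chassang and Padró i Miquel (2019) garble a principal's response to protect a whistleblower. Pai et al. (2016) use differential privacy to limit punishments in large repeated games. Lemma 3 is a quantitative form of this principle for a setting where types persist and one bid can decide the outcome.

Eliciting a value with a random price goes back to Becker et al. (1964). Nissim et al. (2012) mix a strictly truthful mechanism into another one with small probability.

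## B. Appendix for Section 4: Proof of Theorem 1

We first record two facts.

**Counting rounds.** Since $T<(n+1)(B+2K)+KC$ and $C\le3B/\mu_0$,
$$T-nB\le 4KT/B+4KB/\mu_0.\tag{1}$$
For $T\ge B$ this uses $n+1\le2T/B$, and for $T<B$ it is immediate. The regret bounds are therefore trivial if $n=0$. They are also trivial if $\varepsilon>T$. Assume $n\ge1$ and $\varepsilon\le T$.

**Utility under compliant play.** Under a compliant profile, the poll pulls, the total poll payments and the closing pulls are fixed. Hence
$$U_i=c_i+B\sum_\ell\mathbb E\,u_i(b_\ell;m_{i,\ell}),\tag{2}$$
where $c_i$ does not depend on the profile.

The bid vector $b_\ell$ is determined by $\mathcal F_{i,s_{i,\ell}}\vee\mathcal F_{-i}$ together with seeds and coins that are independent of the environment. Assumption 1 thus gives
$$\mathbb E[m_{i,\ell}\mid b_\ell,w_{i,\ell}]=w_{i,\ell}.\tag{3}$$
Since $u_i$ is affine in its last argument, we may replace $m_{i,\ell}$ by $w_{i,\ell}$ in (2).

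The proof now has four steps.

**(i) Truthful play is an equilibrium.** Suppose the other arms bid truthfully and comply. By Lemma 1, it suffices to consider compliant deviations of arm $i$. These do not change the other arms' bids. By (2), (3) and Lemma 2(1), truthful bidding maximizes every term of $U_i$.

**(ii) Bounding the revenue.** Let $\sigma$ be an $\varepsilon$-equilibrium. Unless a default occurs, $\sigma$ and $\bar\sigma$ produce the same lease payments. Also, $(b_\ell)_{(2)}\ge(w_\ell)_{(2)}-\sum_i|a_{i,\ell}|$. Lemmas 1, 2(4) and 3 give
$$\mathrm{Rev}(\sigma)\ge B\sum_\ell\mathbb E(w_\ell)_{(2)}-3\gamma T-\Lambda^n\sqrt{\varepsilon T}-KT\varepsilon/B.$$
The bound on $T$ above implies $KT/B\le9nK^2/\mu_0\le\Lambda^n$. Since $\varepsilon\le\sqrt{\varepsilon T}$,
$$\mathrm{Rev}(\sigma)\ge B\sum_\ell\mathbb E(w_\ell)_{(2)}-3\gamma T-2\Lambda^n\sqrt{\varepsilon T}.\tag{4}$$

**(iii) Comparing with the second-highest mean.** Let $\mathcal H_\ell=\bigvee_j\mathcal F_{j,s_{j,\ell}}$. This $\sigma$-field lies between $\mathcal F_{i,s_{i,\ell}}$ and $\mathcal F_{i,s_{i,\ell}}\vee\mathcal F_{-i}$. So $w_{i,\ell}=\mathbb E[m_{i,\ell}\mid\mathcal H_\ell]$ for every $i$.

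Let $s$ be the first round of phase $\ell$. Let $\Delta_\ell$ be the sum of $\max_i|\mu_{i,t+1}-\mu_{i,t}|$ over consecutive rounds of that phase. Then $m_{i,\ell}\ge\mu_{i,s}-\Delta_\ell$ for all $i$, and $\mu_s$ is $\mathcal H_\ell$-measurable. Therefore
$$(w_\ell)_{(2)}\ge(\mu_s)_{(2)}-\mathbb E[\Delta_\ell\mid\mathcal H_\ell].$$
Throughout the phase, $(\mu_t)_{(2)}\le(\mu_s)_{(2)}+\Delta_\ell$. Summing over the leases and counting every other round as $1$ gives
$$\mathbb E\sum_t(\mu_t)_{(2)}\le B\sum_\ell\mathbb E(w_\ell)_{(2)}+2VB+(T-nB).$$
With (1) and (4), this proves the bound on $\mathrm{Reg}$.

**(iv) Comparing with the best pair.** Let $Z^{ij}_\ell\in[0,B]$ be the sum of $\min\{\mu_{i,t},\mu_{j,t}\}$ over lease $\ell$. Then
$$\mathbb E[Z^{ij}_\ell\mid\mathcal H_\ell]\le B\min\{w_{i,\ell},w_{j,\ell}\}\le B(w_\ell)_{(2)}.$$
Put $M^{ij}=\sum_\ell(Z^{ij}_\ell-\mathbb E[Z^{ij}_\ell\mid\mathcal H_\ell])$. Its terms are martingale differences, because $Z^{ij}_\ell$ is $\mathcal H_{\ell+1}$-measurable for $\ell<n$.

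Hoeffding's lemma gives $\mathbb E e^{\theta M^{ij}}\le e^{n\theta^2B^2/8}$. By Jensen's inequality,
$$\mathbb E\max_{i<j}M^{ij}\le\inf_{\theta>0}\Big(\frac{\ln\binom K2}{\theta}+\frac{n\theta B^2}{8}\Big)\le\sqrt{\tfrac12BT\ln\tbinom K2}.$$
With (1) and (4), this proves the bound on $\mathrm{Reg}^{\rm pair}$. ∎

### B.1 Proof of Lemma 1

Run $\sigma$ and $(\bar\sigma_i,\sigma_{-i})$ on the same randomness. If arm $i$ does not default under $\sigma$, the two plays differ only in that $\bar\sigma_i$ pays nothing in the closing stage.

Otherwise, condition on the history up to the payment at which $\sigma_i$ defaults. The reward of that round is common to both plays. Under $\sigma_i$ the arm is never pulled again, so its remaining utility is at most zero. Under $\bar\sigma_i$, whatever the other arms do, the following hold in expectation.

- The rest of the current phase costs at most $B$. During the poll, the arm owes at most $\mu_0$ and then loses at most $B(1-\mu_0)$ on the lease. During the lease, it owes at most $B$.
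- Each later poll is worth at least $2\mu_0$ and costs $\mu_0$.
- Each later lease has nonnegative utility. With a zero bid the price is zero except in a decoy, where it is $\mu_0/2$.
- The closing stage is worth at least $C\mu_0\ge2B$.

The conditional gain is therefore at least $B$. ∎

### B.2 Proof of Lemma 2

**Part 1.** In the auction, put $\theta=\max_{j\ne i}(b_j+\zeta_j)-\zeta_i$. Ties have probability zero, so arm $i$ wins exactly when $b_i>\theta$, at price $\theta^+$. The bid $w$ is optimal for every $\theta$.

The bid $b_i$ has no effect in a decoy or when another arm is isolated. Arm $i$ is isolated with probability $\gamma/K$. It then earns
$$\int_0^{b_i}(w-r)\,dr=\tfrac12w^2-\tfrac12(b_i-w)^2.$$

**Part 2.** The decoy alone gives every announcement probability at least $\gamma\cdot\frac1K\cdot\frac{\mu_0}2$.

**Part 3.** By the triangle inequality, it suffices to change one bid by $d$. In the auction, the two score vectors $(b_j+\zeta_j)_j$ can be coupled to agree with probability at least $1-d/\gamma$. When they agree, the winner $k$ is the same. The price is the positive part of $b_k$ minus the gap between the top two scores, so it changes by at most $d$. The announcements can thus be coupled to differ with probability at most $d/\gamma+d\le2d/\gamma$.

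In isolation, the outcome changes only if $r$ falls between the two bids, which has probability $d$. The decoy is unchanged.

**Part 4.** The auction price is at least $(b_{(2)}-\gamma)^+$, and $(1-2\gamma)(b_{(2)}-\gamma)^+\ge b_{(2)}-3\gamma$. ∎

### B.3 Proof of Lemma 3

Let $\omega$ collect the environment, the reward seeds and the arms' coins. Let $y=(y_1,\dots,y_n)$. Under $\bar\sigma$, the bid vector $b_k$ is a function of $(\omega,y_{<k})$, and the law of $y$ given $\omega$ is $\prod_kq(y_k\mid b_k)$. All expectations below are under $\bar\sigma$.

Let $Q$ be the event that some $\bar\sigma_j$ overrides a default. It is determined by $(\omega,y)$. The plays of $\sigma$ and $\bar\sigma$ agree until the first override, so Lemma 1 gives $\mathbb P(Q)\le K\varepsilon/B$. Define
$$\alpha_{i,\ell}=(\mathbb E\,a_{i,\ell}^2)^{1/2},\qquad\Psi_\ell=\sum_{k\ge\ell}\sum_j\alpha_{j,k},\qquad\Psi_{n+1}=0.$$

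**A deviation in one phase.** Fix $i$ and $\ell$. Let $\sigma_i'$ run a copy of $\bar\sigma_i$ and follow it, with one exception. In the poll of phase $\ell$, it pays $\mu_0w_{i,\ell}$ and then $\mu_0(1-w_{i,\ell})$. It tells the copy that the prescribed payments were made.

No other arm observes these payments. Under $(\sigma_i',\bar\sigma_{-i})$, every other bid is therefore the same function of $(\omega,y)$ as before. Only the conditional law of $y_\ell$ changes. The new law of $(\omega,y)$ has density
$$\rho=\frac{q(y_\ell\mid w_{i,\ell},b_{-i,\ell})}{q(y_\ell\mid b_\ell)}$$
with respect to the old one. By parts 2 and 3 of Lemma 2,
$$\rho\le\frac1\pi,\qquad|\rho-1|\le\frac{2|a_{i,\ell}|}{\gamma\pi},\qquad\mathbb E[\rho\mid\omega,y_{<\ell}]=1.\tag{5}$$

**Upper bound on the gain.** Realized utilities lie in $[-T,T]$. Outside $Q$, replacing strategies by their compliant versions only removes closing payments. Hence
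$$U_i(\sigma)\le U_i(\bar\sigma)+2T\,\mathbb P(Q),$$
$$U_i(\sigma_i',\sigma_{-i})\ge U_i(\sigma_i',\bar\sigma_{-i})-2T\,\mathbb P(Q)/\pi.$$
Since $\sigma$ is an $\varepsilon$-equilibrium,
$$U_i(\sigma_i',\bar\sigma_{-i})-U_i(\bar\sigma)\le\varepsilon+\frac{2KT\varepsilon}{B}\Big(1+\frac1\pi\Big)\le\frac{5KT\varepsilon}{\pi B}.\tag{6}$$

**Lower bound on the gain.** Let $g_k=m_{i,k}-z$ if $y_k=(i,z)$, and let $g_k=0$ if another arm wins. The left side of (6) equals $B\sum_k\mathbb E[(\rho-1)g_k]$. We bound its terms in three groups.

For $k<\ell$, the term is zero by (5).

For $k=\ell$, averaging over $y_\ell$ and then using (3) and Lemma 2(1) gives
$$\mathbb E[(\rho-1)g_\ell]=\mathbb E\big[u_i(w_{i,\ell},b_{-i,\ell};m_{i,\ell})-u_i(b_\ell;m_{i,\ell})\big]\ge\frac{\gamma}{2K}\alpha_{i,\ell}^2.$$

For $k>\ell$, averaging over $y_k$ replaces $g_k$ by $u_i(b_k;m_{i,k})$. The truthful payoff $u_i(w_k;m_{i,k})$ depends only on $\omega$. By (5), we may subtract it:
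$$\mathbb E[(\rho-1)g_k]=\mathbb E\big[(\rho-1)\big(u_i(b_k;m_{i,k})-u_i(w_k;m_{i,k})\big)\big].$$
The possible payoffs $0$, $m_{i,k}$ and $m_{i,k}-1$ lie in an interval of length one. So Lemma 2(3) bounds the inner difference in absolute value by $\frac2\gamma\sum_j|a_{j,k}|$. By (5) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[(\rho-1)g_k]\big|\le\frac{4}{\gamma^2\pi}\,\alpha_{i,\ell}\sum_j\alpha_{j,k}.$$

**Solving the recursion.** Combining these estimates with (6) gives
$$\frac{\gamma}{2K}\alpha_{i,\ell}^2\le\frac{4}{\gamma^2\pi}\alpha_{i,\ell}\Psi_{\ell+1}+\frac{5KT\varepsilon}{\pi B^2}.$$
Put $A=16K^2/(\gamma^4\mu_0)$ and $\delta=\sqrt{\varepsilon T}/B$. Substituting for $\pi$,
$$\alpha_{i,\ell}^2\le A\alpha_{i,\ell}\Psi_{\ell+1}+\frac{20K^3}{\gamma^2\mu_0}\delta^2\le A\alpha_{i,\ell}\Psi_{\ell+1}+A^2\delta^2.$$
Hence $\alpha_{i,\ell}\le A(\Psi_{\ell+1}+\delta)$. Summing over $i$,
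$$\Psi_\ell+\delta\le(1+KA)(\Psi_{\ell+1}+\delta)\le\Lambda(\Psi_{\ell+1}+\delta).$$
Thus $\Psi_1\le\Lambda^n\delta$. ∎

### B.4 Proofs of the corollaries

**Corollary 1.** If $V+K/\mu_0>KT$, the bound is trivial. Otherwise, rounding $B$ up at most doubles it. Substitute in Theorem 1 with $\varepsilon=0$.

**Corollary 2.** We have $n\le T/B\le\lambda/(4\ln\Lambda)$, so
$$\Lambda^n\sqrt{\varepsilon T}\le Te^{-\lambda/4}=O(T/\lambda).$$
Since $\lambda^2\le\ln^2T\le T$, we also have $T/B=O(T/\lambda)$ and $B=O(T\ln(1/\gamma)/\lambda)$. Therefore
$$\Gamma=O\big(\gamma T+T\ln(1/\gamma)/\lambda\big).$$
The three claims follow from Theorem 1. For the third, $\ln\binom22=0$ and the two regrets coincide.

**Corollary 3.** By Lemmas 1 and 3, almost surely nobody defaults and $b_\ell=w_\ell=m_\ell$. The principal's coins are independent of the means. By Lemma 2(4), the conditional revenue is at least $B\sum_\ell(m_\ell)_{(2)}-3\gamma T$.

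On a lease without a switch, the comparison sequence earns at most $B(m_\ell)_{(2)}$. At most $S$ leases contain a switch. The remaining rounds are counted in (1). ∎

## C. Appendix for Section 5

### C.1 Proof of Theorem 2

**The environment.** Rewards equal their means. Arms 1 and 2 always have mean $1/2$. The others have baseline mean $1/4$, and we form $M=\lfloor(K-2)/2\rfloor\ge K/5$ disjoint pairs from them.

Take $J=\lfloor V/2\rfloor\ge V/4$ consecutive segments. Each consists of blocks $0,1,\dots,W$ of $H$ rounds, where
$$W=\lfloor T/(JH)\rfloor-1\ge T/(3JH).$$
The inequality holds because $T/(JH)\ge2$. Any leftover rounds have the baseline means.

Independently in each segment, with probability $1/2$ nothing happens. Otherwise a uniformly chosen pair has mean $1$ during a uniformly chosen block $j\in[W]$. Each arm sees its own means $H$ rounds ahead and has no other exogenous information. Assumption 1 holds, and the variation is at most $2J\le V$.

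**Reduction to welfare.** In equilibrium each arm has nonnegative utility, since it can pass nothing. So revenue is at most the expected total reward. The top two means are equal in every round, which gives
$$\mathrm{Reg}\ge\mathbb E\sum_t\big(\max_i\mu_{i,t}-\mu_{I_t,t}\big).$$

**The loss in one segment.** Nothing changes in block $0$, so the play before a segment is independent of that segment's draw. Let $N$ be the expected number of pulls of paired arms in the segment when nothing happens. Each of these pulls loses $1/4$.

Now couple this play with the one in which a given pair rises in block $j$. If the first play does not pull that pair in block $j-1$ or $j$, the two plays agree through block $j$. The second play then loses at least $H/2$.

Each pull rules out at most two of the $MW$ choices of pair and block. The expected loss in the segment is thus at least
$$\frac N8+\frac H4\Big(1-\frac{2N}{MW}\Big)^+\ge\min\Big\{\frac{MW}{16},\frac H4\Big\}.$$
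Summing over the $J$ segments gives at least $\min\{KT/(240H),\,VH/16\}$. ∎

### C.2 Proof of Proposition 1

The expected total reward is $T/2$, so the regret equals $U_1+U_2$. Let $Z=T-n(B+4)$ be the length of the closing stage, and let $L=\lceil8\ln(8T/\varepsilon)\rceil$.

Under truthful play, the arms have nonnegative utility in each phase and earn $Z/2$ together in the closing stage. This settles two cases.

- Suppose $n\le2(L+8)$. Either $n=0$ or $Z\ge2C\ge B+4$, so $T\le(n+1)Z$. The regret is at least $Z/2=\Omega(T/L)$.
- Suppose $\gamma>1/32$. Decoys give the arms at least $B/128$ per phase. The regret is at least $Z/2+nB/128=\Omega(T)$.

Assume from now on that $n>2(L+8)$ and $\gamma\le1/32$.

**The profile.** Both arms comply, pass nothing in the closing stage, and track a public state. The state starts *active* and may become permanently *inactive*. In an inactive phase, both arms bid $1/2$. In an active phase, a fair public coin names a high arm, which bids $1$, and a low arm, which bids $0$.

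Let $G_\ell$ be the difference in continuation utility between entering phase $\ell$ active and entering it inactive. By symmetry, it is the same for both arms.

We define the transitions backward. The state does not change during the last eight phases. After an active phase $\ell\le n-8$, a fresh public coin keeps the state active with probability
$$p_\ell-\frac{B}{2G_{\ell+1}}\mathbb I\{\text{the low arm won}\}.$$
Here $p_\ell=7/8$ in the $L$ phases preceding the last eight, and $p_\ell=1$ otherwise.

**The value of staying active.** The expected lease payment is at least $B(1/2-3\gamma)$ in an inactive phase and at most $3\gamma B$ in an active one. The low arm wins with probability at most $2\gamma$. Therefore
$$G_\ell\ge B(\tfrac14-3\gamma)-\gamma B+p_\ell G_{\ell+1}\ge B/8+p_\ell G_{\ell+1}.$$
It follows that $G_\ell\ge B$ for all $\ell\le n-7$, so the transition probabilities are valid. It also follows that $G_1\ge(n-L)B/8$. The regret is at least $Z/2+2G_1=\Omega(T)$.

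**Incentives.** By Lemma 1, it suffices to consider compliant deviations. In an active phase $\ell\le n-8$, a win by the low arm lowers both continuation utilities by exactly $B/2$. The low arm thus values the lease at $0$ per round, and the high arm values it at $1$. By Lemma 2(1), their bids are optimal given the prescribed continuation. The same holds in every inactive phase.

A one-phase deviation can therefore gain only in the last eight phases while the state is active, and it gains at most $B$ in each. Under any deviation, the state is still active at that point with probability at most $(7/8)^L$. Telescoping over the phases bounds the total gain by $8B(7/8)^L\le\varepsilon$. ∎
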